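# Quasi-Polynomially Many Sign Queries Suffice for Strongly Convex Problems with Substitutable Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a strongly convex function under $m$ convex Lipschitz constraints in the information model of the dual dichotomy. A method announces Lagrange multipliers (prices) and learns only the signs of the constraints at the minimizer of the Lagrangian. We assume Slater's condition and gross substitutability: raising one price does not decrease the value of any other constraint. For normalized data, we prove that a randomized method reaches accuracy $\varepsilon$ after $(m\log\frac1\varepsilon)^{O(\log\log\frac1\varepsilon)}$ sign queries. To our knowledge, all earlier estimates are exponential in $m$ or in $\log\frac1\varepsilon$. The result extends to every Lipschitz excess demand on a box that satisfies gross substitutability and the law of demand. It concerns queries only, and the computation between queries is exponential. If the dual function is also strongly concave, an explicit randomized dichotomy needs $O(\log^{2\lfloor\log_2m\rfloor+1}\frac1\varepsilon)$ queries and arithmetic operations for fixed $m$ and small $\varepsilon$.

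**Keywords:** Functional constraints · Dichotomy method · Sign oracle · Gross substitutes · Walrasian equilibrium · Query complexity

## 1 Introduction

Convex problems with functional constraints are often solved by adjusting prices. A center announces Lagrange multipliers, the agents respond, and the center corrects the prices according to the shortage or surplus of each resource [2,13]. We study this scheme for the problem

$$\min\{f(x):\ x\in Q,\ g_i(x)\le0,\ i=1,\dots,m\},\tag{1}$$

where $f$ is strongly convex and the $g_i$ are convex.

For $m=1$, Stonyakin, Alkousa, Titov and Piskunova [17], building on [13], find the multiplier by dichotomy. Their outer loop has two attractive properties. Its length is $O(\log\frac1\varepsilon)$, and the next price depends only on whether the constraint is violated. We ask how far both properties survive when there are many constraints.

Cutting-plane methods keep the first property, but need numerical values of the constraints [10,11]. The polynomial market algorithms of [3] also need numerical demands. The multidimensional dichotomy [11] nests one search inside another, so its estimate contains the factor $\log^m\frac1\varepsilon$. Simultaneous halving of all coordinates works on special classes of functions [1].

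The classical condition for well-behaved price adjustment is gross substitutability [2]. Under this condition, the search reduces to finding a Tarski fixed point [8,12]. Small price increments solve the problem in $\mathrm{poly}(m/\varepsilon)$ queries. The lattice algorithms [5,7,9] need a power of $\log\frac1\varepsilon$ whose exponent is linear in $m$. For $\varepsilon=2^{-m}$, both estimates are exponential.

Our approach combines substitutability with the concavity of the dual function, which the lattice algorithms do not use. Section 2 states the problem. Sections 3 and 4 present two methods and their estimates. Section 5 compares them with known methods.

The contributions are as follows.

- Under the Lipschitz, monotonicity and substitutability assumptions (A1)–(A3) below, a randomized method needs
$$\Big(m\log\frac1\varepsilon\Big)^{O(\log\log\frac1\varepsilon)}$$
sign queries (Theorem 1). For $\varepsilon=2^{-m}$ this is $m^{O(\log m)}$. The method is not computationally efficient.
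- The main tool is a structural fact (Lemma 2). Zero prices can be joined to an approximate equilibrium by a path along which no positively priced resource is in surplus, and *every coordinate of this path is a convex function of time*.
- If, in addition, the excess demand is the gradient of a strongly concave function, an explicit dichotomy reduces the exponent of the logarithm to $2\lfloor\log_2m\rfloor+1$ for each fixed $m$ (Theorem 2).

Some ingredients come from earlier work. Deleting a fixed share of hypotheses with every question is the halving principle [15]. Its use with balanced query points is due to Chen, Li and Yannakakis [6], whose method for max-norm contractions is the closest predecessor of Algorithm 1. The boundary value problem in Lemma 2 resembles second-order equations with monotone operators [4]. The basic lattice inequalities in Sect. 4 are standard [18].

## 2 Problem Statement

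The norm is Euclidean. Inequalities between vectors, the maximum $\vee$ and the minimum $\wedge$ are coordinatewise. We write $\mathbf 1=(1,\dots,1)$, and $e_i$ denotes a coordinate vector.

Let $Q$ be convex and compact, let $f$ be continuous and $\mu_f$-strongly convex, and let $g=(g_1,\dots,g_m)$ be $M_g$-Lipschitz with convex components. For $\lambda\ge0$ put

$$x(\lambda)=\arg\min_{x\in Q}\{f(x)+\langle\lambda,g(x)\rangle\},\qquad z(\lambda)=g(x(\lambda)).$$

The *excess demand* $z$ is the gradient of the dual function. Adding the strong convexity inequalities for the Lagrangians at $\lambda$ and $\lambda'$ gives

$$\mu_f\|x(\lambda)-x(\lambda')\|^2\le\langle z(\lambda)-z(\lambda'),\lambda'-\lambda\rangle .$$

Hence $-z$ is monotone and, as in [17, Theorem 2], $z$ is $M_g^2/\mu_f$-Lipschitz.

Slater's condition provides a number $\Lambda$ such that the optimal multipliers do not exceed $\Lambda-1$. Let $G=\max\{\Lambda M_g^2/\mu_f,\ \max_Q\|g\|\}$. Replacing $z(\lambda)$ by $z(\Lambda\lambda)/G$, we obtain a map on $K=[0,1]^m$ with the first two of the following properties. The third is an assumption.

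- **(A1)** $\|z(\lambda)\|\le1$ and $\|z(\lambda)-z(\lambda')\|\le\|\lambda-\lambda'\|$.
- **(A2)** *Law of demand:* $\langle z(\lambda)-z(\lambda'),\lambda-\lambda'\rangle\le0$.
- **(A3)** *Gross substitutability:* if $\lambda\le\lambda'$ and $\lambda_i=\lambda_i'$, then $z_i(\lambda)\le z_i(\lambda')$.

Condition (A3) is vacuous for $m=1$. It also holds if $Q$ is a box, $f$ is separable, and $g(x)=Wx-b$, where each column of $W$ has at most one positive and one negative entry. This covers network flows with gains and losses.

From now on, $z:K\to\mathbb R^m$ is any map satisfying (A1)–(A3). It need not be a gradient. A *sign query* $(\lambda,i)$ tells whether $z_i(\lambda)\ge0$. We measure accuracy by

$$\operatorname{gap}(\lambda)=\max_{y\in K}\langle z(\lambda),y-\lambda\rangle .$$

For problem (1), let $\operatorname{gap}(\lambda)\le\varepsilon$, $x=x(\Lambda\lambda)$ and $P=\sum_i\max\{g_i(x),0\}$. Weak duality gives $f(x)+\Lambda P\le f^*+\Lambda G\varepsilon$. The optimal multipliers give $f(x)+(\Lambda-1)P\ge f^*$. Therefore both $f(x)-f^*$ and the total violation $P$ are at most $\Lambda G\varepsilon$.

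## 3 The Algorithm and Estimates for an Arbitrary Number of Constraints

**Theorem 1.** *There is an absolute constant $C$ such that, for all $m\ge1$ and $0<\varepsilon\le1/3$, some randomized method has the following property. For every $z$ satisfying (A1)–(A3), it makes at most*

$$\Big(Cm\ln\frac1\varepsilon\Big)^{3\log_2\ln\frac1\varepsilon+C}\tag{2}$$

*sign queries and returns $\lambda\in K$ such that $\operatorname{gap}(\lambda)\le\varepsilon$ with probability at least $1-\varepsilon$.*

The method follows a hidden path of prices. A piece of the path that bends by at most $\eta$ is close to a line, and the line can be learned from polynomially many tests. Each test has to traverse a random $O(\eta)$-fraction of the piece, which on average bends by $O(\eta^2)$. Up to polynomial factors, the bending is thus squared at each level of the recursion.

Throughout this section,

$$\theta=\frac{\varepsilon^2}{8m^3},\quad \delta=\theta^3,\quad L=\Big\lceil\ln\frac1\delta\Big\rceil,\quad T=505m^2L^2,\quad M=1000mT .$$

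It suffices to prove the theorem for $\varepsilon$ below an absolute constant. Since $L^5=O(m^2/\varepsilon^2)$, we have $mLM^2\delta=O(\varepsilon^4)$. We may therefore assume that

$$(3mLM^2+1)\,\delta\le\varepsilon,\qquad mT\delta\le\tfrac15 .\tag{3}$$

### 3.1 Ascents and a Convex Path of Prices

Call $y\in K$ an *ascent from* $\lambda\in K$ if $y\ge\lambda$ and $z_i(y)\ge0$ whenever $y_i>\lambda_i$.

**Lemma 1.** *An ascent from an ascent from $\lambda$ is an ascent from $\lambda$. So is the maximum of two ascents from $\lambda$.*

*Proof.* Let $w$ be the resulting point, and let $w_i>\lambda_i$. In the first case, if the second ascent changed coordinate $i$, then $z_i(w)\ge0$ by definition. In all remaining cases there is an ascent $y$ from $\lambda$ with $y\le w$ and $y_i=w_i$. Then $z_i(w)\ge z_i(y)\ge0$ by (A3). □

Put $\tilde z(\lambda)=z(\lambda)-\theta(\mathbf 1+\lambda)$. The map $-\tilde z$ is continuous and $\theta$-strongly monotone. Hence, for each $b\in K$, there is a unique point $u=\Pi(b)$ in the box $[0,b]$ such that

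$$\langle\tilde z(u),y-u\rangle\le0\quad\text{for all }y\in[0,b];\tag{4}$$

see [14, Chap. I]. By (4), $u_i>0$ implies $z_i(u)\ge\theta$.

The map $\Pi$ is continuous. Indeed, if $b^r\to b$, then testing with $y\wedge b^r$ shows that every limit point of $\Pi(b^r)$ satisfies (4). Let $\bar\lambda=\Pi(\mathbf 1)$.

**Lemma 2.** *There is a piecewise linear path $u:[0,1]\to K$ from $0$ to $\bar\lambda$ with the following properties.*

1. *Each coordinate $u_i$ is convex, with slopes in $[0,1/(2\delta)]$.*
2. *If $u_i(t)>0$, then $z_i(u(t))\ge3\theta/4$.*

*Proof.* Let $n=\lceil16\sqrt m\,\theta^{-3}\rceil$, $u^0=0$ and $u^n=\bar\lambda$. Brouwer's theorem on $K^{n-1}$ gives points with

$$u^k=\Pi\Big(\frac{u^{k-1}+u^{k+1}}2\Big),\qquad k=1,\dots,n-1 .$$

Put $d^k=u^k-u^{k-1}$. Since $0\le\Pi(b)\le b$, we have $0\le d^1\le\dots\le d^n$. In particular, $d^1\le\mathbf 1/n$.

Taking $y=(u^{k-1}+u^{k+1})/2$ in (4) gives

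$$\langle\tilde z(u^k),d^{k+1}\rangle\le\langle\tilde z(u^k),d^k\rangle,\qquad 1\le k<n .$$

Strong monotonicity gives

$$\langle\tilde z(u^k),d^k\rangle\le\langle\tilde z(u^{k-1}),d^k\rangle-\theta\|d^k\|^2,\qquad1\le k\le n .$$

Also, $\langle\tilde z(u^n),d^n\rangle\ge0$ by (4) with $b=\mathbf 1$ and $y=u^{n-1}$. Chaining these inequalities, we get

$$\theta\sum_{k=1}^n\|d^k\|^2\le\langle\tilde z(0),d^1\rangle\le\langle z(0),d^1\rangle\le\frac{\sqrt m}n .$$

Thus $\|d^k\|\le\theta/4$ for all $k$.

Interpolate the values $u(k/n)=u^k$ linearly. The coordinates are convex and nondecreasing, and their slopes are at most $n\theta/4\le1/(2\delta)$. Finally, let $u_i(t)>0$ and $k=\lceil nt\rceil$. Then $u^k_i>0$, so $z_i(u^k)\ge\theta$, and (A1) gives $z_i(u(t))\ge3\theta/4$. □

### 3.2 An Estimate of the Accuracy of the Solution

It is enough to rise above the end of this path by ascents.

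**Lemma 3.** *If $\lambda$ is an ascent from $0$ and $\lambda\ge\bar\lambda$, then $\operatorname{gap}(\lambda)\le\varepsilon$.*

*Proof.* Since $z_i(\lambda)<0$ implies $\lambda_i=0$, we have

$$\operatorname{gap}(\lambda)=\sum_i\max\{z_i(\lambda),0\}(1-\lambda_i).$$

Denote a positive term of this sum by $2s$, let $i$ be its index, and put $y=\lambda+se_i\in K$. Then $z_i(y)\ge z_i(\lambda)-s\ge s$, so $y$ is an ascent from $0$. Consequently all terms of $\langle z(y),y-\bar\lambda\rangle$ are nonnegative, and the $i$-th is at least $s^2$. By (A2) and (4),

$$s^2\le\langle z(y),y-\bar\lambda\rangle\le\langle z(\bar\lambda),y-\bar\lambda\rangle\le\theta\langle\mathbf 1+\bar\lambda,y-\bar\lambda\rangle\le2m\theta .$$

Hence $\operatorname{gap}(\lambda)\le2m\sqrt{2m\theta}=\varepsilon$. □

### 3.3 Steps Along the Path

To make all slopes positive, put

$$\gamma(t)=u(t)-\delta(1-t)\mathbf 1 .$$

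Then $\gamma(0)\le0$, $\gamma(1)=\bar\lambda$, and each $\gamma_i$ is convex with slopes in $[\delta,1/\delta]$. The path is used only in the analysis.

Define the *bending measure* $\nu=dt+\sum_id(\ln\gamma_i')$ on $(0,1)$. It is nonnegative by convexity. On open intervals,

$$\nu(t,t')=t'-t+\sum_i\ln\frac{\gamma_i'(t'-0)}{\gamma_i'(t+0)},\qquad \nu(0,1)\le3mL .$$

**Definition.** A randomized procedure $\mathcal B:K\to K$ is an *$\eta$-step* if it always returns an ascent from its input, and

$$\Pr\{\mathcal B(\lambda)\ge\gamma(t')\}\ge1-\delta$$

for all $\lambda\in K$ and $0\le t<t'\le1$ with $\lambda\ge\gamma(t)$ and $\nu(t,t')\le\eta$.

The *elementary procedure* $\mathcal E(\lambda)$ makes $m$ queries. For each $i$ it forms $y^i=(\lambda+\delta e_i)\wedge\mathbf 1$ and asks whether $z_i(y^i)\ge0$. It returns the maximum of $\lambda$ and all $y^i$ with a positive answer.

**Lemma 4.** *The procedure $\mathcal E$ is a $\delta^2$-step.*

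*Proof.* The output is an ascent by Lemma 1. If $\lambda\ge\gamma(t)$ and $t'-t\le\delta^2$, then $\gamma(t')\le(\lambda+\delta\mathbf 1)\wedge\mathbf 1$. It remains to show that the answer is positive whenever $\gamma_i(t')>\lambda_i$.

For such an $i$ we have $u_i(t')>\lambda_i\ge0$. Also, $u(t')\le\lambda+2\delta\mathbf 1$. Let $w_i=y^i_i$, and let $w_j=\min\{\lambda_j,u_j(t')\}$ for $j\ne i$. Every coordinate of $w-u(t')$ is at most $2\delta$ in absolute value. By (A3), (A1) and Lemma 2,

$$z_i(y^i)\ge z_i(w)\ge\tfrac34\theta-2\delta\sqrt m\ge\tfrac12\theta .\qquad□$$

### 3.4 Building an $\eta$-Step from an $M\eta^2$-Step

Fix $\eta$ with $\delta^2\le\eta\le1/M$, and put

$$\beta=4\eta,\qquad\rho=\frac{\delta^3}2,\qquad v_a=\rho\big((1+\beta)^a-1\big)\quad(a\in\mathbb Z),\qquad J=\Big\lfloor\frac1{8\beta}\Big\rfloor .$$

Let $A$ be the least integer with $v_A\ge1$. The numbers $0=v_0<\dots<v_A$ are the trial price increments. We have

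$$v_a-v_{a-1}=\beta(v_{a-1}+\rho),\qquad A\beta\le7L,\qquad J\ge\frac1{64\eta}.\tag{5}$$

A *hypothesis* $h$ is a list of pairs $(p_i,q_i)$, $i=1,\dots,m$. Here $p_i\in[0,1]$ equals $1$ or is a multiple of $\eta\rho$, and $q_i\in[1,1/\rho]$ is an integer power of $e^\eta$. It defines the functions

$$h_i(a)=\min\{1,\ p_i+q_iv_a\},\qquad a=0,\dots,A .$$

Informally, $h_i(a)$ predicts how long the $i$-th coordinate of the path stays below $\lambda_i+v_a$.

The set $\mathcal H$ of all hypotheses satisfies $\ln|\mathcal H|\le9mL$. If $h_i(a-1)<1$, then $q_i(v_{a-1}+\rho)\le2$. Together with (5), this gives

$$0\le h_i(a)-h_i(a-1)\le2\beta .\tag{6}$$

For $a\in\{0,\dots,A\}^m$ write $h(a)=\min_jh_j(a_j)$. An index $i$ with $a_i\ge1$ is *pivotal for $h$ at $a$* if $h_i(a_i-1)<h(a)$. For nonempty $S\subset\mathcal H$ define

$$\Psi_S(a)=\frac1{|S|}\sum_{h\in S}h(a)-\frac1{4mA}\sum_{i=1}^ma_i .$$

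**Algorithm 1**

**Require:** $\lambda\in K$; the number $\eta$; an $M\eta^2$-step $\mathcal B$.

1. Set $S:=\mathcal H$ and $w:=\lambda$.
2. Set $a^0:=A\mathbf 1$. For $k=1,\dots,J$, let $a^k$ maximize $\Psi_S$ over the integer vectors $0\le a\le(a^{k-1}-\mathbf 1)\vee0$.
3. Draw $k$ uniformly from $\{1,\dots,J\}$. Set $a:=a^k$, $y_i:=\min\{1,\lambda_i+v_{a_i}\}$ for all $i$, and $y':=\mathcal B(y)$.
4. If some $i$ has $a_i\ge1$ and $y'_i=y_i$, choose one such $i$. Delete from $S$ all $h$ for which $i$ is pivotal at $a$.
5. Otherwise set $w:=w\vee y'$, and delete from $S$ all $h$ with $h(a)\ge1/4$.
6. If $S\ne\emptyset$, go to item 2.

**Ensure:** $w$.

**Lemma 5.** *Algorithm 1 calls $\mathcal B$ at most $T$ times and returns an ascent from $\lambda$.*

*Proof.* In item 5, every coordinate with $y'_i>\lambda_i$ also has $y'_i>y_i$. So $y'$ is an ascent from $\lambda$, and by Lemma 1 the same holds for $w$.

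We have $\Psi_S(a^0)=3/4$. By (6), lowering all positive coordinates by one reduces $\Psi_S$ by at most $2\beta$. Hence

$$\Psi_S(a^k)\ge\tfrac34-2\beta k\ge\tfrac12 .$$

The average of $h(a)\in[0,1]$ is therefore at least $1/2$. It follows that item 5 deletes at least one third of $S$.

If $a_i\ge1$, then $\Psi_S(a-e_i)\le\Psi_S(a)$. Thus the average of $h(a)-h(a-e_i)$ is at least $1/(4mA)$. This difference is at most $2\beta$, and it vanishes unless $i$ is pivotal. So item 4 deletes at least the fraction $1/(8mA\beta)\ge1/(56mL)$ of $S$.

The set $S$ is therefore empty after at most $56mL\cdot9mL+1\le T$ rounds. □

**Lemma 6.** *Let $\lambda\ge\gamma(t)$, $\nu(t,t')\le\eta$ and $t'-t\ge\delta^2$. With probability at least $1/2$, the output of Algorithm 1 satisfies $w\ge\gamma\big(t+(t'-t)/8\big)$.*

*Proof.* We single out one hypothesis and show that it is likely to be deleted in item 5.

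*The correct hypothesis.* Put $c(s)=\gamma(t+s(t'-t)/2)$ for $s\in[0,2]$, and transfer $\nu$ to $(0,2)$ by the same change of variable. Extend $c$ linearly to $\mathbb R$, using its slopes at the endpoints.

The slopes of $c_i$ are at least $\rho$ and differ by a factor of at most $e^\eta$. Since $c_i(2)-c_i(0)\le1+\delta$, they are at most $1$. Therefore the function

$$\tau_i(v)=c_i^{-1}(\lambda_i+v)$$

has slopes in $[\sigma_i,e^\eta\sigma_i]$ for some $\sigma_i\in[1,1/\rho]$. Moreover, $\tau_i(0)\ge0$.

Let $h$ be the hypothesis with the largest admissible values $p_i\le\tau_i(0)$ and $q_i\le\sigma_i$. We claim that, for $0\le a\le A$,

$$h_i(a)\le\tau_i(v_a),\qquad\text{and}\qquad h_i(a)\ge\tau_i(v_{a-1})\ \text{ if }h_i(a)<1 .\tag{7}$$

The first inequality is immediate. If $h_i(a)<1$, then $p_i<1$, so $\tau_i(0)-p_i\le\eta\rho$. Also, $q_i\ge e^{-\eta}\sigma_i$. Hence

$$\tau_i(v_a)-h_i(a)\le\eta\rho+(e^\eta-e^{-\eta})\sigma_iv_a\le3\eta\sigma_i(v_a+\rho).$$

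On the other hand,

$$\tau_i(v_a)-\tau_i(v_{a-1})\ge\frac{\beta\sigma_i}{1+\beta}(v_a+\rho)\ge3\eta\sigma_i(v_a+\rho).$$

This proves (7).

Since $c\le\mathbf 1$ on $[0,2]$, the first inequality in (7) shows that the trial point in item 3 satisfies

$$y\ge c(h(a)).\tag{8}$$

If $h$ is deleted in item 5, then $w\ge c(1/4)$, as required. It remains to bound the probability that $h$ is deleted in item 4.

*Bad increments are rarely drawn.* For $a=1,\dots,A$ put

$$I_i(a)=\big(\tau_i(v_{a-2}),\,\tau_i(v_{a+1})\big)\cap(0,2).$$

Call $a$ *bad for $i$* if $\nu(I_i(a))>M\eta^2$. For fixed $i$, these intervals cover each point at most three times. So at most $3/(M\eta)$ values are bad for $i$.

By item 2, the positive numbers among $a^1_i,\dots,a^J_i$ are distinct. Conditionally on all earlier rounds, the probability that $a_i$ is bad for $i$ for some index $i$ is therefore at most

$$\frac{3m}{M\eta J}\le\frac{192m}M\le\frac1{5T}.$$

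*Otherwise pivotal coordinates move.* Suppose that $i$ is pivotal for $h$ at $a$ and that $a_i$ is not bad for $i$. Put

$$s=h_i(a_i-1)\in[0,1),\qquad s'=\tau_i(v_{a_i+1}).$$

By (8), $y\ge c(s)$. By (7), $\tau_i(v_{a_i-2})\le s<s'$. Using $q_i(v_{a_i-1}+\rho)\le2$, we obtain

$$s'-s\le e^{2\eta}q_i(v_{a_i+1}-v_{a_i-2})\le6\beta(1+\beta)e^{2\eta}<1 .$$

Hence $s'<2$ and $(s,s')\subset I_i(a_i)$, so $\nu(s,s')\le M\eta^2$.

As $\mathcal B$ is an $M\eta^2$-step, $y'\ge c(s')$ with probability at least $1-\delta$. In that case

$$y'_i\ge c_i(s')=\lambda_i+v_{a_i+1}>y_i ,$$

and $i$ cannot be chosen in item 4.

Summing over indices and rounds, and using (3), we see that $h$ is deleted in item 4 with probability at most $1/5+mT\delta<1/2$. □

**Lemma 7.** *Run Algorithm 1 $48L$ times, each time from the preceding output, and then apply $\mathcal E$. The resulting procedure is an $\eta$-step.*

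*Proof.* The output is an ascent by Lemmas 1, 4 and 5. Let the input satisfy $\lambda\ge\gamma(t)$, where $\nu(t,t')\le\eta$.

After $j$ runs, let $t_j$ be the largest time in $[t,t']$ for which the current point dominates $\gamma(t_j)$. Put $r_j=t'-t_j$ if this difference is at least $\delta^2$, and $r_j=0$ otherwise. Lemma 6, applied to $(t_j,t')$, gives $\mathbb E\,r_{j+1}\le\frac{15}{16}\mathbb E\,r_j$. By Markov's inequality,

$$\Pr\{r_{48L}>0\}\le e^{-3L}\delta^{-2}\le\delta .$$

If $r_{48L}=0$, the deterministic procedure $\mathcal E$ covers the remaining interval by Lemma 4. □

### 3.5 An Estimate of the Number of Queries

*Proof of Theorem 1.* Put $\eta_j=M^{-1-2^j}$, so that $\eta_{j+1}=M\eta_j^2$. Let $D\ge0$ be the least index with $\eta_D\le\delta^2$. Then $\mathcal B_D=\mathcal E$ is an $\eta_D$-step. Lemma 7 successively gives $\eta_j$-steps $\mathcal B_j$ for $j=D-1,\dots,0$.

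The method starts at $0$ and applies $\mathcal B_0$ exactly $3mLM^2+1$ times.

To analyze it, put $t_0=0$, and let $t_{k+1}$ be the largest $t\le1$ with $\nu(t_k,t)\le\eta_0=M^{-2}$. Each half-open interval $(t_k,t_{k+1}]$, except the last, has measure at least $\eta_0$. So there are at most $3mLM^2+1$ intervals. By (3), with probability at least $1-\varepsilon$ the method passes all of them and ends above $\gamma(1)=\bar\lambda$. Its output is an ascent from $0$, and Lemma 3 bounds the gap.

Let $N_j$ bound the number of queries of $\mathcal B_j$. We can take $N_D=m$ and $N_j=48LT\,N_{j+1}+m$. The total is at most

$$(3mLM^2+1)\,m\,(49LT)^D .$$

We have $L=O\big((1+\ln m)\ln\frac1\varepsilon\big)$ and $\ln M\ge1+\ln m$. Hence $49LT=O\big(m^3\ln^3\frac1\varepsilon\big)$. If $D\ge1$, then $2^{D-1}\ln M<2L$, so $D\le\log_2\ln\frac1\varepsilon+O(1)$. This gives (2). □

*Remark 1.* The auxiliary problems need not be solved exactly. The proof uses only two facts about the answers: a positive answer implies $z_i\ge0$, and $z_i\ge\theta/2$ forces a positive answer. If signs are taken from values with error at most $\theta/2$, both facts hold for the map $\frac12(z+\frac\theta2\mathbf 1)$, which satisfies (A1)–(A3). The same method then gives gap at most $3\varepsilon$ for $z$.

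*Remark 2.* Algorithm 1 stores the set $S$ explicitly. Its running time is exponential in $m\log(m/\varepsilon)$.

## 4 The Case of a Strongly Concave Dual Function

For fixed $m$ there is a method much closer to the original dichotomy. It keeps two price vectors, takes their midpoint, and adjusts it until the signs nearly agree. The adjustments solve subproblems in at most half of the coordinates.

**Theorem 2.** *Let (A1)–(A3) hold, and let $z=-\nabla F$, where $F$ is $\mu$-strongly convex on $K$. For $0<\varepsilon\le\mu/2$, a randomized method returns a point within distance $\varepsilon$ of the minimizer of $F$ on $K$ with probability at least $1-\varepsilon$. It uses at most*

$$C_m\ln^{\,2\lfloor\log_2m\rfloor+1}\frac1\varepsilon$$

*sign queries and arithmetic operations, where $C_m$ depends only on $m$.*

### 4.1 Adjusting Half of the Prices

By (A3), $F$ is submodular [18]:

$$F(y\vee w)+F(y\wedge w)\le F(y)+F(w).\tag{9}$$

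Fix a box $[\ell,u]\subset K$ with $s$ sides of positive length. Let $\lambda^*$ minimize $F$ on this box, with value $F^*$. Define

$$F^+(\lambda)=\min_{[\lambda,u]}F,\qquad F^-(\lambda)=\min_{[\ell,\lambda]}F,\qquad E^\pm=F-F^\pm,\qquad E=\min\{E^+,E^-\}.$$

The functions $F^\pm$ are convex, being partial minima of a convex function. They are $1$-Lipschitz: when $\lambda$ changes to $\lambda'$, replace a minimizer $y$ by $y\vee\lambda'$ or $y\wedge\lambda'$. Applying (9) to $\lambda$ and $\lambda^*$ gives

$$F^+-F^*\le E^-,\qquad F^--F^*\le E^+ .\tag{10}$$

For each set of at most $s/2$ coordinates, minimize $F$ over the points of $[\lambda,u]$ that differ from $\lambda$ only in those coordinates. Let $U\lambda$ be the maximum of all these minimizers. Define $V\lambda$ symmetrically, using $[\ell,\lambda]$ and the minimum.

**Lemma 8.** *Neither $U$ nor $V$ increases $F^+$ or $F^-$. Moreover,*

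$$E(U\lambda)+E(V\lambda)\le E(\lambda).\tag{11}$$

*Proof.* Each minimizer in the definition of $U\lambda$ is an ascent from $\lambda$, and hence so is $U\lambda$. By convexity, $U\lambda$ minimizes $F$ on $[\lambda,U\lambda]$. In particular,

$$F(U\lambda)\le F(y)\quad\text{if }y\in[\lambda,u]\text{ differs from }\lambda\text{ in at most }s/2\text{ coordinates}.\tag{12}$$

For any $y\in[\lambda,u]$, inequality (9) gives

$$F(y\vee U\lambda)\le F(y)+F(U\lambda)-F(y\wedge U\lambda)\le F(y).$$

Thus $F^+(U\lambda)=F^+(\lambda)$. Clearly $F^-(U\lambda)\le F^-(\lambda)$. The symmetric statements hold for $V$.

Put $\Delta=F(\lambda)-F(V\lambda)$. We show that $E(U\lambda)\le\Delta$. Let $y^-\le U\lambda\le y^+$ attain $F^-(U\lambda)$ and $F^+(U\lambda)$. Move along the segment from $y^-$ to $y^+$, and let $w$ be the first point with at most $s/2$ coordinates strictly below those of $\lambda$. It exists because $y^+\ge\lambda$.

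The analogue of (12) gives $F(V\lambda)\le F(w\wedge\lambda)$. We also have $F(U\lambda)\le F(w\vee\lambda)$, for one of two reasons.

- If $w=y^-$, then $w\vee\lambda\in[\lambda,U\lambda]$.
- Otherwise, more than $s/2$ of the $s$ free coordinates are below those of $\lambda$ just before $w$. Fewer than $s/2$ can exceed them at $w$, so (12) applies.

By (9) and convexity on the segment,

$$F(U\lambda)+F(V\lambda)\le F(w)+F(\lambda)\le F(U\lambda)-E(U\lambda)+F(\lambda).$$

Hence $E(U\lambda)\le\Delta$. Also, $E(V\lambda)\le E^-(V\lambda)=E^-(\lambda)-\Delta$. The left side of (11) is therefore at most $E^-(\lambda)$. By symmetry it is at most $E^+(\lambda)$. □

### 4.2 The Dichotomy and Its Rate of Convergence

**Algorithm 2**

**Require:** a box $[\ell,u]$ with $s$ sides of positive length; accuracy $\xi$.

1. If $s=0$, return $\ell$. Otherwise set $a:=\ell$, $b:=u$, $r:=\xi^4$ and $n:=\lceil14\log_2(1/\xi)\rceil$.
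2. Set $\lambda:=(a+b)/2$.
3. If $s\ge2$, repeat $n$ times: replace $\lambda$ by $U\lambda$ or $V\lambda$ according to a fair coin. Compute the required minimizers recursively with accuracy $\xi^{14}$.
4. If $z_i(\lambda-re_i)\ge0$ for all $i$ with $\lambda_i-r\ge\ell_i$, set $a:=\lambda$. Otherwise set $b:=\lambda$.
5. Perform items 2–4 a total of $2n$ times.

**Ensure:** one of $a,b$ that was updated at least $n$ times.

*Proof of Theorem 2.* Constants in $O(\cdot)$ may depend on $m$. Let $\xi\le\min\{\mu,\xi_m\}$, where $\xi_m$ is small enough. We prove by induction on $s$ that the output is within $\xi$ of $\lambda^*$ with probability at least $1-\xi$.

If $s=1$, then $E\equiv0$. Let $s\ge2$. By induction, each computed point in item 3 differs from the exact one by $O(\xi^{14})$ in expectation. The function $E$ is $2$-Lipschitz, so (11) gives

$$\mathbb E\,E(\lambda_{\rm new})\le\tfrac12\,\mathbb E\,E(\lambda)+O(\xi^{14}).$$

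After $n$ repetitions, $E(\lambda)>\xi^{10}$ has probability $O(\xi^4)$. Thus, with probability at least $1-\xi$, all $O(n^2)$ direct recursive calls succeed, and $E(\lambda)\le\xi^{10}$ at every execution of item 4. Assume this event.

If the test in item 4 is passed, then every $i$ has $z_i(\lambda)\ge-r$ or $\lambda_i-\ell_i<r$. Convexity and (A1) give $E^-(\lambda)\le mr$. If the test fails, strong convexity gives $E^-(\lambda)\ge\mu r^2/2>\xi^{10}$, and so $E^+(\lambda)\le\xi^{10}\le mr$. Therefore, at all times,

$$E^-(a)\le mr,\qquad E^+(b)\le mr .$$

By Lemma 8, item 3 increases $F^\pm$ by at most $O(n\xi^{14})$. When $a$ is updated, convexity of $F^-$ and (10) give

$$F^-(\lambda)-F^*\le\frac{F^-(a)-F^*}2+\frac{E^+(b)}2+O(n\xi^{14})\le\frac{F^-(a)-F^*}2+mr .$$

After $n$ or more updates,

$$F(a)-F^*=E^-(a)+F^-(a)-F^*\le3mr+2^{-n}\sqrt m\le4mr .$$

Hence $\|a-\lambda^*\|^2\le8mr/\mu\le8m\xi^3\le\xi^2$. The argument for $b$ is symmetric, and the induction is complete.

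The cost is $O(\ln\frac1\xi)$ for $s=1$. Each further level of recursion multiplies it by $O(\ln^2\frac1\xi)$, and there are at most $\lfloor\log_2m\rfloor$ such levels. It remains to take $[\ell,u]=K$ and $\xi=\min\{\varepsilon,\xi_m\}$. □

## 5 Comparison with Known Methods

The table lists estimates of the number of sign queries under gross substitutability.

| Method | Number of queries | Restriction |
|---|---|---|
| Small price increments | $\mathrm{poly}(m/\varepsilon)$ | |
| Nested dichotomy [8,11] | $O(\log^m\frac1\varepsilon)$ | fixed $m$ |
| Lattice algorithms [5,7,9] | $\log^{\Theta(m)}\frac1\varepsilon$ | fixed $m$ |
| Contraction method [6] | $\mathrm{poly}(m,\log\frac1\varepsilon)$ | max-norm nonexpansive price update |
| Theorem 1 | $(m\log\frac1\varepsilon)^{O(\log\log\frac1\varepsilon)}$ | law of demand; randomized |
| Theorem 2 | $O(\log^{2\lfloor\log_2m\rfloor+1}\frac1\varepsilon)$ | fixed $m$; strongly concave dual; $\varepsilon\le\mu/2$; randomized |

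The nonexpansiveness required in [6] does not follow from (A1)–(A3). For example, take

$$F(\lambda)=\tfrac1{20}\max\{\lambda_1-2\lambda_2,0\}^2+\tfrac1{20}\max\{\lambda_2-2\lambda_1,0\}^2 .$$

In the region $\lambda_1>2\lambda_2$, a gradient step can be nonexpansive in the norm $\max_i|\lambda_i|/d_i$ only if $d_1=2d_2$. The region $\lambda_2>2\lambda_1$ requires $d_2=2d_1$. So no fixed weights work. This is why Algorithm 1 learns the direction of the path anew on each piece.

For small $m$, the lattice algorithms have better exponents than Theorem 2. Lower bounds for general monotone lattice maps are given in [8,16], but they concern a wider class, and we do not claim that our estimates are optimal. Two questions remain open: whether $\mathrm{poly}(m,\log\frac1\varepsilon)$ sign queries suffice under (A1)–(A3), and whether (2) can be achieved with comparable running time.
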